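# Sharp distribution-free bounds for recentred multivariate self-normalized sums

Claude

*Autonomous unpublished manuscript*

AMS 2020 Subject classification: Primary 60E15; secondary 60F15, 62G15, 62H15.

Keywords: self-normalization; Hotelling's statistic; exponential inequalities; Student location functional; law of the iterated logarithm.

**Abstract**

We ask how small a self-normalized sum of $n$ i.i.d. vectors can be made by a deterministic centring, when their law on $\mathbb R^q$ is arbitrary. For $0<t\le n$ we construct an affine equivariant centre, depending on the law and on $t/n$, at which the squared norm of the sum reaches $t$ with probability at most $(q+1)e^{-t/\kappa_q}$. Here $\kappa_q>q$ solves $\kappa\log(\kappa/q)=\kappa-q+1$, so that $\kappa_1=e$. No moment or symmetry is assumed. In no dimension can another deterministic centring achieve a smaller constant for all laws. We also show that $\kappa_q$ is the best constant in the universal upper law of the iterated logarithm with deterministic centres.

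## 1 Introduction

Let $Z,Z_1,Z_2,\dots$ be i.i.d. vectors with an arbitrary law $\mathbb P$ on $\mathbb R^q$, and let $\overline Z_n$ be the mean of the first $n$. For $c\in\mathbb R^q$, put $S_n^2(c)=n^{-1}\sum_{i=1}^n(Z_i-c)(Z_i-c)'$. The squared norm of the self-normalized sum centred at $c$ is

$$Q_n(c)=n(\overline Z_n-c)'S_n^{-2}(c)(\overline Z_n-c)=\max_{\lambda\in\mathbb R^q}\sum_{i=1}^n f\big(\lambda'(Z_i-c)\big),\qquad f(x)=2x-x^2. \tag{1}$$

The Moore–Penrose inverse is used when $S_n^2(c)$ is singular. Since $f\le1$, we have $Q_n(c)\le n$. For $t<n$ and a nonsingular sample covariance, $\{c:Q_n(c)<t\}$ is Hotelling's confidence ellipsoid.

If $\mathbb P$ is symmetric about $c$, then $Q_n(c)$ has an exponential tail without moment conditions [9, 16]. Bertail, Gautherat and Harari-Kermadec [4] remove the symmetry by taking $c=EZ$, and their explicit bounds involve a kurtosis. They point out that some such dependence on $\mathbb P$ is forced by the theorem of Bahadur and Savage [3]. The moderate deviation results of [17, 7, 12], and the recent ones of [11, 15], also restrict the law, through moments or through the regularity of its tails.

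The theorem of Bahadur and Savage, however, is about the mean. It leaves open the following question. *Does Hotelling's ellipsoid cover some fixed point with high probability, whatever the law, and how large must it be to do so?* In other words, we ask for the size of

$$\Delta(n,q,t)=\sup_{\mathbb P}\ \inf_{c\in\mathbb R^q}\ \Pr\big(Q_n(c)\ge t\big). \tag{2}$$

The closest precedents we know are two almost sure results on the real line, in which truncated means replace the mean. Griffin and Kuelbs [10] extend the universal bounded law of the iterated logarithm of Marcinkiewicz to non-symmetric variables. De la Peña, Klass and Lai [6] prove a universal upper law for adapted sequences, with a data-dependent truncation. Neither paper optimizes over centres or treats (2).

We give an explicit bound on (2) for every $n$ and $q$, and show that its exponent is optimal. It is achieved by the location parameter of a multivariate Student law fitted to $\mathbb P$. One consequence is that the simplest bound of [4], proved there under symmetry, remains true for all laws after recentring if and only if $q\ge3$.

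## 2 Exponential bounds at the best centre

For a law symmetric about $c$, Theorem 1 a) of [4] reads

$$\Pr\big(Q_n(c)\ge t\big)\le 2q\,e^{-t/(2q)}. \tag{3}$$

Pinelis [16] has the much stronger bound $\frac{2e^3}{9}\Pr(\chi^2_q\ge t)$, so that under symmetry a critical value of order $q+\log(1/\delta)$ gives level $\delta$. For general laws, it is the form (3) that turns out to be right.

Put $\psi(u)=u\log u-u+1$, and let $\kappa_q$ be the solution larger than $q$ of

$$q\,\psi(\kappa/q)=1,\qquad\text{that is,}\qquad \kappa\log(\kappa/q)=\kappa-q+1. \tag{4}$$

Then $\kappa_1=e$, $\kappa_2\approx4.311$, $\kappa_3\approx5.764$, and $\kappa_q=q+\sqrt{2q}+O(1)$.

We now define the centre $m_p=m_p(\mathbb P)$, for $0<p<1/(q+1)$. If hyperplanes carry no mass, it is the maximum likelihood location functional of the multivariate Student family with $1/p-q$ degrees of freedom [13, 8]. In general, let $H$ be the smallest nonempty affine subspace that minimizes

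$$\varphi(H)=\mathbb P(H^c)+p\dim H .$$

If $H$ is a point, $m_p$ is that point. Otherwise $m_p$ is the Student location functional of $\mathbb P(\cdot\mid H)$ in $H$, with $\mathbb P(H)/p-\dim H$ degrees of freedom. Lemma 1 shows that this defines an affine equivariant functional on all laws. In particular, $m_p$ is the centre of symmetry whenever there is one.

**Theorem 1.** *Let $\mathbb P$ be any law on $\mathbb R^q$, let $n\ge1$ and let $0<p<1/(q+1)$.*

**a)** *For all $t>0$ and $0<\beta\le1$,*

$$\Pr\big(Q_n(m_p)\ge t\big)\le e^{-\beta t}\big(1+qp(e^\beta-1)\big)^n+q(1-p)^n. \tag{5}$$

**b)** *We have*

$$\Pr\big(Q_k(m_p)\ge\kappa_q\,kp\ \text{ for some }k\ge n\big)\le(q+1)e^{-np}. \tag{6}$$

*In particular, for $0<t\le n$ and $p=t/(\kappa_qn)$,*

$$\Pr\big(Q_n(m_p)\ge t\big)\le(q+1)\,e^{-t/\kappa_q}. \tag{7}$$

The proofs are in the Appendix. In [4], the sum and the smallest eigenvalue of $S_n^2$ are controlled separately. Here both go into one random matrix of order at most $q+1$, to which we apply the matrix Laplace transform method [1, 18, 19]. The main step is Lemma 2. It bounds the exponential of each summand by a matrix whose entries are the Student likelihood scores, so that its expectation is known for every $\mathbb P$. Catoni [5] uses a scalar majorization in a similar spirit.

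The two terms of (5) correspond to a real dilemma. Suppose that $Z$ equals each of the $q$ basis vectors with probability $p$, and is $0$ otherwise. If $c=0$, then $Q_n(c)$ is binomial with parameters $n$ and $qp$, and the first term is its Chernoff bound. If $c_j\neq0$, then $Q_n(c)=n$ whenever the $j$th basis vector is missing from the sample, which has probability $(1-p)^n$. Equation (4) balances these two risks, and the next theorem shows that no centre escapes both. Write

$$t^*(n,q,\delta)=\inf\{t>0:\Delta(n,q,t)\le\delta\},\qquad \ell=\log\frac{q+1}{\delta}.$$

**Theorem 2.**

**a)** *For all $q\ge1$ and all integers $1\le t\le n/2$,*

$$\frac1{\sqrt{8t}}\exp\Big\{-\frac t{\kappa_q}\Big(1+\frac{4t}n\Big)\Big\}\le\Delta(n,q,t)\le(q+1)\exp\Big\{-\frac t{\kappa_q}\Big\}. \tag{8}$$

**b)** *For all $n$, $q$ and $0<\delta<1$, we have $t^*\le\kappa_q\ell$. Along any sequence $(n,q,\delta)$ with $\delta\le1/2$, $\ell\to\infty$ and $n/(q\ell)\to\infty$,*

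$$t^*(n,q,\delta)\sim\kappa_q\log\frac{q+1}\delta .$$

**c)** *Let $c(\mathbb P)$ be any centre, possibly depending on $n$ and $t$, that is equivariant under permutations of the coordinates. If $q\to\infty$, $n\ge2q\log q$ and $t=q(\log q+x)$ with $x$ fixed, then*

$$\liminf\ \sup_{\mathbb P}\ \Pr\big(Q_n(c(\mathbb P))\ge t\big)\ge\frac1{1+e^x},$$

*while the right side of (7) tends to $e^{-x}$.*

**d)** *For no $q$ is there a function $h$ with $h(t)\to0$ as $t\to\infty$ such that, for every $\mathbb P$ and $n$, a single $c$ satisfies $\Pr(Q_n(c)\ge t)\le h(t)$ for all $t>0$.*

Part b) covers both a fixed dimension with a small level and a fixed level with a large dimension. Letting $x\to\infty$ in c) shows that, for equivariant centres, the right side of (7) cannot be multiplied by any absolute constant smaller than $1$. Part d) shows that the centre has to depend on the level.

Since $1/3<\psi(2)<1/2$, we have $\kappa_q<2q$ exactly when $q\ge3$. Combining (7) with (8), where we let $t\to\infty$ and $t/n\to0$, gives the following.

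**Corollary.** *The inequality $\Delta(n,q,t)\le2qe^{-t/(2q)}$ holds for all $n\geq1$ and $t>0$ if and only if $q\ge3$.*

The same constant governs the almost sure behaviour.

**Theorem 3.** *Let $q\ge1$.*

**a)** *For every law on $\mathbb R^q$ there is a deterministic sequence $(c_n)$ such that*

$$\limsup_{n\to\infty}\frac{Q_n(c_n)}{\log\log n}\le\kappa_q\quad\text{almost surely.}$$

**b)** *There is a law on $\mathbb R^q$ for which, for every deterministic sequence $(c_n)$, this upper limit is at least $\kappa_q$ almost surely.*

On the real line, the optimal universal boundary for the self-normalized sum is therefore $\sqrt{e\log\log n}$, in place of the $\sqrt{2\log\log n}$ of the symmetric case.

**Remark 1.** The centre is a lightly trimmed mean. By Lemma 1, $m_p=E[WZ]/E[W]$ for a weight $0\le W\le1$ with $E[1-W]\le qp$. In (7), less than a fraction $t/n$ of the mass is trimmed. If $\mu=EZ$ exists, then

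$$m_p-\mu=-E[(1-W)(Z-\mu)]/E[W].$$

Uniform integrability gives $m_p\to\mu$ as $p\to0$. With a finite variance, the Cauchy–Schwarz inequality and uniform integrability give $m_p-\mu=o(\sqrt p)$, so for fixed $t$ the centre in (7) is $\mu+o(n^{-1/2})$. If the covariance matrix $S^2$ is nonsingular and $\gamma_4=E\|S^{-1}(Z-\mu)\|^4$ is the kurtosis used in [4], Hölder's inequality gives

$$\|S^{-1}(m_p-\mu)\|\le\frac{\gamma_4^{1/4}(qp)^{3/4}}{1-qp}.$$

Moments thus affect only the distance from the covered point to the mean, and not the coverage guarantee.

**Remark 2.** Inequalities (5) and (7) also hold for independent vectors with different laws, if $m_p$ is computed from the average of the $n$ laws. See the end of Section A.2.

**Remark 3.** We do not determine the polynomial factor in (8), nor the exact exponent when $t$ is a fixed fraction of $n$.

## A Proofs of the main results

### A.1 Some lemmas

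Since $\psi(1)=\psi'(1)=0$ and $\psi''(u)=1/u$, we have $(u-1)^2/(2u)\le\psi(u)\le(u-1)^2/2$ for $u\ge1$. Together with $\psi(e)=1$, this gives

$$2q\le(\kappa_q-q)^2\le2\kappa_q,\qquad q+1<\kappa_q\le eq. \tag{9}$$

We use the following theorem, due to Kent and Tyler [13] for empirical laws and to Dudley, Sidenko and Wang [8] in general (Theorem 6(e) of the long version). Let $\nu>1$, and let $R$ be a law on $\mathbb R^d$ such that $R(J^c)>(d-k)/(\nu+d)$ for every affine subspace $J$ of dimension $k<d$. Then

$$(m,\Sigma)\mapsto\log\det\Sigma+(\nu+d)\int\log\frac{\nu+(z-m)'\Sigma^{-1}(z-m)}{\nu+\|z\|^2}\,R(dz)$$

has a unique minimizer over $m\in\mathbb R^d$ and positive definite $\Sigma$. This $m$ is the Student location functional, and uniqueness makes it affine equivariant. The derivatives of the integrand are bounded in $z$, locally uniformly in $(m,\Sigma)$, so we may differentiate under the integral. With $\xi=(\nu\Sigma)^{-1/2}(z-m)$, the first order conditions are

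$$\int\frac{\xi}{1+\|\xi\|^2}\,dR=0,\qquad\int\frac{\xi\xi'}{1+\|\xi\|^2}\,dR=\frac{I_d}{\nu+d}. \tag{10}$$

**Lemma 1.** *For $0<p<1/(q+1)$, the subspace $H$ and the centre $m_p\in H$ are well defined and affine equivariant. Let $d=\dim H$. There is an affine bijection $\xi:H\to\mathbb R^d$ with $\xi(m_p)=0$ and the following property. Put $\xi=0$ outside $H$ and $W=\mathbf 1_H/(1+\|\xi\|^2)$, and evaluate these functions at $Z$. Then*

$$E[W\xi]=0,\qquad E[W\xi\xi']=pI_d,\qquad E[1-W]\le qp. \tag{11}$$

*Proof.* We first check that $\varphi$ attains its minimum. Fix $k$, and suppose that $\sigma=\sup_{\dim J=k}\mathbb P(J)$ is positive. The terms of a maximizing sequence $(J_i)$ eventually meet a fixed ball. Along a subsequence, a point of $J_i$ and the direction of $J_i$ converge, and define a subspace $J$ of dimension $k$. Every point lying in infinitely many $J_i$ of this subsequence lies in $J$, so $\mathbb P(J)\ge\sigma$. Hence $\varphi$ has a minimum $\varphi_0$, and $\varphi_0\le\varphi(\mathbb R^q)=qp$.

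Let $H_1,H_2$ be minimizers, and let $G$ be the affine hull of their union. If they were disjoint, we would have $\dim G\le\dim H_1+\dim H_2+1$ and $\mathbb P(G)\ge\mathbb P(H_1)+\mathbb P(H_2)$. This would give $\varphi_0\le\varphi(G)\le2\varphi_0-1+p$, and so $\varphi_0\ge1-p>qp$, which is false. So they intersect. The dimension formula then gives $\varphi(H_1\cap H_2)+\varphi(G)\le2\varphi_0$, and $H_1\cap H_2$ is a minimizer. There is therefore a smallest minimizer $H$, and it is equivariant.

If $d=0$, then $W=\mathbf 1_H$ and (11) just says that $\varphi_0\le qp$. Let $d\ge1$. We have $\mathbb P(H)\ge1-(q-d)p>(d+1)p$, so $\nu=\mathbb P(H)/p-d$ exceeds $1$. For an affine subspace $J\subset H$ of dimension $k<d$, the strict inequality $\varphi(J)>\varphi(H)$ reads

$$\mathbb P(J^c\mid H)>\frac{(d-k)p}{\mathbb P(H)}=\frac{d-k}{\nu+d}.$$

The theorem quoted above thus applies to $\mathbb P(\cdot\mid H)$. Multiplying (10) by $\mathbb P(H)$ gives the first two relations in (11). Finally,

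$$E[1-W]=\mathbb P(H^c)+E[W\|\xi\|^2]=\varphi_0\le qp.\qquad\square$$

The next lemma is the reason why the Student functional appears. We write $\preceq$ for the positive semidefinite order.

**Lemma 2.** *Let $0<\beta\le1$ and $\xi\in\mathbb R^d$. Put $w=e^{\beta/2}\xi$, $W=1/(1+\|\xi\|^2)$ and*

$$X=\begin{pmatrix}0&\sqrt\beta\,w'\\ \sqrt\beta\,w&-ww'\end{pmatrix}.$$

*Then*

$$e^X\preceq I_{d+1}+\begin{pmatrix}(e^\beta-1)(1-W)&\sqrt{\beta e^\beta}\,W\xi'\\ \sqrt{\beta e^\beta}\,W\xi&-W\xi\xi'\end{pmatrix}. \tag{12}$$

*Proof.* We may assume that $r=\|w\|>0$. Both sides of (12) preserve the plane spanned by $(1,0)$ and $(0,w/r)$, and both are the identity on its orthogonal complement. On this plane,

$$X=\begin{pmatrix}0&\sqrt\beta\,r\\ \sqrt\beta\,r&-r^2\end{pmatrix},$$

and the right side of (12) equals

$$\frac1{1+e^{-\beta}r^2}\begin{pmatrix}1+r^2&\sqrt\beta\,r\\ \sqrt\beta\,r&1\end{pmatrix}=\frac{(1+r^2)I_2+X}{1+e^{-\beta}r^2}.$$

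This matrix commutes with $X$. It is therefore enough to prove, for each of the two eigenvalues $a$ of $X$, that $e^a(1+e^{-\beta}r^2)\le1+r^2+a$. Equivalently,

$$e^a-1-a\le r^2(1-e^{a-\beta}).$$

The characteristic equation is $a^2=r^2(\beta-a)$, so $a\ne0$ and $a<\beta$. After division by $a^2$, the required inequality becomes

$$\frac{e^a-1-a}{a^2}\le\frac{1-e^{a-\beta}}{\beta-a},\qquad\text{that is,}\qquad\int_0^1(1-s)e^{sa}\,ds\le\int_0^1e^{-s\beta}e^{sa}\,ds .$$

It holds because $1-s\le e^{-s}\le e^{-s\beta}$. $\square$

For the lower bounds, let $b_1,\dots,b_q$ be the canonical basis of $\mathbb R^q$. For $0<p<1/q$, let $\mathbb P_p$ give mass $p$ to each $b_j$ and mass $1-qp$ to $0$.

**Lemma 3.** *Let $c$ have exactly $s$ nonzero coordinates. Under $\mathbb P_p$:*

*(i) $\Pr(Q_n(c)\ge t)\ge\Pr(\mathrm{Bin}(n,(q-s)p)\ge t)$ for all $t$;*

*(ii) if $s\ge1$ and $y=s(1-p)^n$, then $\Pr(Q_n(c)=n)\ge\max\{(1-p)^n,\ y/(1+y)\}$.*

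*Proof.* Take $\lambda=\sum_{j:c_j=0}b_j$ in (1). The sum then counts the observations equal to some $b_j$ with $c_j=0$, which proves (i).

If $c_j\ne0$ and $b_j$ is not observed, then $\lambda=-b_j/c_j$ gives $Q_n(c)=n$. Let $N$ be the number of such indices $j$. Clearly $\Pr(N\ge1)\ge(1-p)^n$. Moreover $EN=y$, and $EN^2\le y+y^2$ because $1-2p\le(1-p)^2$. Hence $\Pr(N\ge1)\ge(EN)^2/EN^2\ge y/(1+y)$. $\square$

**Lemma 4.** *For integers $1\le t<N$, for $0<\pi<1$ and $\theta=t/N$,*

$$\Pr\big(\mathrm{Bin}(N,\pi)\ge t\big)\ge\frac1{\sqrt{8t}}\exp\Big\{-N\pi\,\psi(\theta/\pi)-N\frac{(\theta-\pi)^2}{1-\pi}\Big\}.$$

*Proof.* By [2, Lemma 4.7.1], $\binom Nt\ge(8t(1-\theta))^{-1/2}\theta^{-t}(1-\theta)^{t-N}$. So the probability of the value $t$ is at least $(8t)^{-1/2}e^{-NK}$, where

$$K=\pi\,\psi\Big(\frac\theta\pi\Big)+(1-\pi)\,\psi\Big(\frac{1-\theta}{1-\pi}\Big).$$

Apply $\psi(u)\le(u-1)^2$, valid for all $u>0$, to the second term. $\square$

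### A.2 Proof of Theorem 1

Fix $0<\beta\le1$, and take $H$, $d$, $\xi$ and $W$ from Lemma 1. If $Z_i\in H$, let $X_i$ be the matrix of Lemma 2 built from $\xi(Z_i)$. If $Z_i\notin H$, let $X_i=\mathrm{diag}(\beta,0,\dots,0)$. In the second case $W=0$, and (12) holds with equality. Taking expectations in (12) and using (11), we get

$$E\,e^{X_i}\preceq D:=\mathrm{diag}\big(e^\Lambda,(1-p)I_d\big),\qquad\Lambda=\log\big(1+qp(e^\beta-1)\big). \tag{13}$$

For a fixed symmetric matrix $B$, the map $Y\mapsto\operatorname{tr}\exp(B+\log Y)$ is concave on positive definite matrices, by Lieb's theorem [14, Theorem 6]. It is also nondecreasing, because the logarithm is operator monotone and the trace exponential is monotone. Jensen's inequality and (13) give

$$E\operatorname{tr}\exp(B+X_i)\le\operatorname{tr}\exp(B+\log Ee^{X_i})\le\operatorname{tr}\exp(B+\log D). \tag{14}$$

Fix $x\in\mathbb R$ and put

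$$Y_k=\mathrm{diag}\big(-x,\ n\log(1-p)\,I_d\big)-k\log D+\sum_{i=1}^kX_i,\qquad M_k=\operatorname{tr}e^{Y_k}.$$

As in [18], (14) shows that $(M_k)_{k\ge0}$ is a nonnegative supermartingale. Its initial value is $M_0=e^{-x}+d(1-p)^n$.

Let $k\ge n$, and let $\lambda$ attain the maximum in (1) for $Q_k(m_p)$. There is $\eta\in\mathbb R^d$ such that $\lambda'(z-m_p)=e^{\beta/2}\eta'\xi(z)$ for all $z\in H$. Put $v=(1,\sqrt\beta\,\eta)$.

If $Z_i\in H$, then $v'X_iv=\beta f(\lambda'(Z_i-m_p))$. If $Z_i\notin H$, then $v'X_iv=\beta\ge\beta f(\lambda'(Z_i-m_p))$. The deterministic part of $Y_k$ is $\mathrm{diag}\big(-x-k\Lambda,\ (n-k)\log(1-p)\,I_d\big)$, and its lower block is nonnegative. Hence

$$v'Y_kv\ge\beta Q_k(m_p)-x-k\Lambda .$$

When the right side is nonnegative, $Y_k$ has a nonnegative eigenvalue, so $M_k\ge1$. The maximal inequality for nonnegative supermartingales yields

$$\Pr\big(\beta Q_k(m_p)\ge x+k\Lambda\ \text{ for some }k\ge n\big)\le e^{-x}+q(1-p)^n. \tag{15}$$

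**a)** Take $x=\beta t-n\Lambda$ in (15), and keep only $k=n$.

**b)** Take $x=np$ and $\beta=\log(\kappa_q/q)$, which lies in $(0,1]$ by (9). Then $\Lambda\le p(\kappa_q-q)$. For $k\ge n$, equation (4) gives

$$x+k\Lambda\le kp(1+\kappa_q-q)=\beta\kappa_qkp .$$

So (15) implies (6). For $0<t\le n$, the value $p=t/(\kappa_qn)$ is less than $1/(q+1)$ by (9), and (7) follows. $\square$

For Remark 2, apply Lemma 1 to the average law, so that $n^{-1}\sum_iEe^{X_i}\preceq D$. Operator concavity and monotonicity of the logarithm give $\sum_i\log Ee^{X_i}\preceq n\log D$. Applying the first inequality of (14) to each $X_i$ in turn, we obtain $EM_n\le M_0$. Markov's inequality then gives (15) for the single index $k=n$, which is all that (5) and (7) require.

### A.3 Proof of Theorem 2

**a)** The upper bound is (7). For the lower bound, put $\theta=t/n$, $p=\theta/\kappa_q$ and $\pi=qp$, so that $p\le\pi<\theta\le1/2$. Consider the law $\mathbb P_p$.

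If $c\ne0$, Lemma 3(ii) gives

$$\Pr(Q_n(c)\ge t)\ge(1-p)^n\ge e^{-np(1+2p)}\ge e^{-np(1+4\theta)}.$$

If $c=0$, we use Lemma 3(i) and Lemma 4. By (4), $\pi\psi(\theta/\pi)=p$. By (9),

$$\frac{(\theta-\pi)^2}{1-\pi}\le2p^2(\kappa_q-q)^2\le4\kappa_qp^2=4p\theta .$$

Hence $\Pr(Q_n(0)\ge t)\ge(8t)^{-1/2}e^{-np(1+4\theta)}$. Since $np=t/\kappa_q$, this proves (8).

**b)** The upper bound follows from (7) if $\kappa_q\ell\le n$, and from $Q_n\le n$ otherwise. For the lower bound, fix $0<\varepsilon<1$. By passing to subsequences, we may assume that $q$ is constant or that $q\to\infty$. Since $\Delta$ is nonincreasing in $t$, the inequality $\Delta(n,q,t)>\delta$ implies $t^*\ge t$.

If $q$ is constant, take $t=\lceil(1-\varepsilon)\kappa_q\ell\rceil$. Then $t/n\to0$, and (8) gives $\Delta(n,q,t)\ge e^{-(1-\varepsilon+o(1))\ell}$. This eventually exceeds $\delta=(q+1)e^{-\ell}$.

If $q\to\infty$, take $t=(1-\varepsilon)^3q\ell$ and the law $\mathbb P_p$ with $p=(1-\varepsilon)\ell/n$. Eventually $t\le n$ and $qp<1$. Let $c$ have $s$ nonzero coordinates.

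- If $s\le\varepsilon q$, the binomial variable in Lemma 3(i) has mean at least $t/(1-\varepsilon)$. By Chebyshev's inequality it is at least $t$ with probability tending to $1$, uniformly in $s$.
- If $s>\varepsilon q$, then in Lemma 3(ii) we have $y\ge\varepsilon q\,e^{-(1-\varepsilon+o(1))\ell}$. This eventually exceeds $3\delta$. Then $y/(1+y)\ge6\delta/5$, because $\delta\le1/2$.

So eventually $\Delta(n,q,t)>\delta$. Since $\kappa_q\sim q$ and $\varepsilon$ is arbitrary, the claim follows.

**c)** Fix $\varepsilon>0$, and take $\mathbb P_p$ with $p=(\log q+x+\varepsilon)/n$. For large $q$ we have $qp<1$ and $0<t\le n$. This law is invariant under permutations, so all the coordinates of $c(\mathbb P_p)$ are equal.

If they vanish, the binomial variable in Lemma 3(i) has mean $t+\varepsilon q$ and variance $O(q\log q)$. It is therefore at least $t$ with probability tending to $1$. If they do not vanish, Lemma 3(ii) applies with $y=q(1-p)^n$, which tends to $e^{-x-\varepsilon}$ because $np^2\to0$. Now let $\varepsilon\to0$.

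The limit of the right side of (7) follows from $\kappa_q=q+O(\sqrt q)$.

**d)** Suppose that $h$ exists. Choose $t_0$ with $h(t_0)<1/2$, and then $L$ so large that a Poisson variable of mean $qL$ is at least $t_0$ with probability greater than $1/2$. Consider $\mathbb P_{L/n}$ for large $n$. By Lemma 3(i), the centre $c=0$ violates the bound at $t=t_0$. By Lemma 3(ii), every other centre violates it at $t=n$, because $(1-L/n)^n\to e^{-L}$ while $h(n)\to0$. $\square$

### A.4 Proof of Theorem 3

**a)** For large $j$, put $n_j=\lceil\exp(j/\log j)\rceil$ and $p_j=(\log j+2\log\log j)/n_j$. Let $c_n=m_{p_j}$ for $n_j\le n<n_{j+1}$. The series $\sum_je^{-n_jp_j}$ converges. By (6) and the Borel–Cantelli lemma, almost surely for all large $j$,

$$Q_n(c_n)<\kappa_q\,n_{j+1}p_j\qquad(n_j\le n<n_{j+1}).$$

Since $n_{j+1}/n_j\to1$ and $\log\log n_j\sim\log j$, this proves a).

**b)** We repeat the law $\mathbb P_p$ on widely separated scales. Put $n_k=(k!)^2$ and $p_k=(\log k)/n_k$. Choose $k_0\ge2$ with $q\sum_{k\ge k_0}p_k<1$. Let $A_{k_0-1}=1$, and $A_k=9qn_kA_{k-1}$ for $k\ge k_0$. Give mass $p_k$ to each point $A_kb_j$, for $k\ge k_0$ and $1\le j\le q$, and give the remaining mass to $0$. We say that $A_kb_j$ has level $k$, and that $0$ has level $0$.

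The probability that one of the first $n_k$ observations has level greater than $k$ is at most $qn_k\sum_{l>k}p_l=O(k^{-2}\log k)$. This is summable. Hence, almost surely for all large $k$:

(∗) the first $n_k$ observations have level at most $k$, and those of level $k$ have their indices in $B_k=(n_{k-1},n_k]$.

Fix a deterministic sequence $(c_n)$ and a number $\kappa\in(q,\kappa_q)$. For large $k$ we define an event $E_k$ that depends only on the observations with indices in $B_k$. Write $c=c_{n_k}$.

*Case 1: $|c_j|\ge2A_{k-1}$ for some coordinate $j$.* Let $E_k$ be the event that $A_kb_j$ is not observed in $B_k$. Then $\Pr(E_k)\ge(1-p_k)^{n_k}\sim1/k$. On $E_k$ and under (∗), the $j$th coordinates of the first $n_k$ observations lie in $[0,A_{k-1}]$. With $\lambda=-b_j/c_j$, every $\lambda'(Z_i-c)$ lies in $[1/2,3/2]$. So $Q_{n_k}(c)\ge3n_k/4$ by (1).

*Case 2: $|c_j|<2A_{k-1}$ for all $j$.* Let $E_k$ be the event that at least $\kappa\log k$ observations in $B_k$ have level $k$. Their number is binomial, with $n_k-n_{k-1}$ trials and mean asymptotic to $q\log k$. Lemma 4 gives

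$$\Pr(E_k)\ge k^{-q\psi(\kappa/q)-o(1)}.$$

This is at least $1/k$ for large $k$, since $q\psi(\kappa/q)<1$. Take $\lambda=A_k^{-1}\sum_jb_j$. Under (∗), for $i\le n_k$, the number $\lambda'(Z_i-c)$ differs from the indicator that $Z_i$ has level $k$ by at most

$$(1+2q)\frac{A_{k-1}}{A_k}\le\frac1{3n_k}.$$

So each term of (1) is at least this indicator minus $1/n_k$. On $E_k$ we get $Q_{n_k}(c)\ge\kappa\log k-1$.

The events $E_k$ are independent and $\sum_k\Pr(E_k)=\infty$, so almost surely infinitely many of them occur. Since $\log\log n_k\sim\log k$, the upper limit is at least $\kappa$ almost surely. It remains to let $\kappa$ increase to $\kappa_q$ along a sequence. $\square$
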